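# Convex Generalized Semi-Infinite Programs without Convex Discretizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized semi-infinite problem (GSIP) with concave constraint function has a convex feasible set if the index set $Y(x)$ depends concavely on $x$. It is asked whether $Y$ can be discretized so that the feasible set stays convex for all concave constraint functions. For compact convex sets $Y(x)$, arbitrarily fine discretizations of this kind are shown to exist locally under the Mangasarian–Fromovitz condition. They exist on every compact convex subset of the domain if $Y(x)$ is given by one inequality with non-vanishing gradient. For two inequalities this is false. A smooth example with $x\in\mathbb R$, $y\in\mathbb R^6$ and linearly independent active gradients is constructed in which every discretization, of whatever size, loses convexity. With equations in $Y(x)$ this can happen on every interval. For a family of ellipsoids of thickness $\varepsilon$, at least $c_0\varepsilon^{-1/6}$ points are needed to keep convexity.

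**Keywords:** Semi-infinite programming, discretization methods, convexity, concave set-valued mappings

**Mathematics Subject Classification:** 90C34, 90C25, 65K05, 54C65

## 1 Introduction

The subject of this paper is the generalized semi-infinite problem

$$\text{GSIP:}\quad \min\ f(x,w)\quad\text{s.t.}\quad (x,w)\in M=\{(x,w)\in X\times\mathbb R^k\mid g(x,w,y)\ge0,\ y\in Y(x)\},$$
$$Y(x)=\{y\in\mathbb R^r\mid u_l(x,y)\ge 0,\ l\in L\}.$$

Here $X\subset\mathbb R^n$ is compact and convex, $L$ is finite, and the $u_l$ are $C^2$-functions. The vector $w$ collects the variables on which $Y$ does not depend. The mapping $Y$ is called *concave* if

$$Y(\alpha x_1+(1-\alpha)x_2)\subset\alpha Y(x_1)+(1-\alpha)Y(x_2)\quad\text{for all } x_1,x_2 \text{ and } 0<\alpha<1.\tag{1}$$

Still [6, Lemma 2] showed that $M$ is convex if $Y$ and $g$ are concave. In the same paper he replaces $Y(x)$ by a *discretization*

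$$Y^*(x)=\{y_1(x),\dots,y_N(x)\}\subset Y(x),\qquad y_i:X\to\mathbb R^r\ \text{continuous},\tag{2}$$

and obtains a finite problem GSIP($Y^*$). Under continuity and compactness assumptions he proves convergence, provided that the discretizations become uniformly dense and the finite problems are solved *globally* [6, Theorem 2].

If $Y$ is constant, these two results fit together, because every fixed grid gives a convex finite problem. For moving index sets it is observed in [1] and [6] that passing to a common semi-infinite or finite problem can destroy convexity. This leaves open whether a better choice of the $y_i$ avoids the loss. We call $Y^*$ a *convex discretization* if the feasible set of GSIP($Y^*$) is convex for every concave $g$. As with the grids constructed in [6], the $y_i$ are functions of $x$ alone and are not adapted to $g$. The single constraints $g(x,w,y_i(x))$ are not required to be concave.

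Let $Y$ be continuous and concave near $X$, with non-empty compact convex values. We prove the following.

- Arbitrarily fine convex discretizations exist locally under the Mangasarian–Fromovitz constraint qualification (MFCQ). They exist on all of $X$ if $|L|=1$ and the linear independence constraint qualification (LICQ) holds (Corollary 1).
- For $|L|=2$, $n=1$, $r=6$ there is a $C^\infty$-example satisfying LICQ which has *no convex discretization at all*, however coarse or fine (Theorem 3). Every discretization of it has a non-global local minimizer for suitable linear $f$ and $g$.
- If $Y(x)$ involves equations, convex discretizations need not exist even locally (Example 1).
- For $|L|=1$, $n=1$, $r=4$ the least size of a convex discretization can be arbitrarily large (Theorem 4).

Discretizations with moving points are studied in [5], [7] and [8], mainly with regard to convergence and its speed. The closest earlier results concern *affine selections*, which are the convex discretizations with $N=1$. Khovanskii and Novikov [3, Section 5] constructed a concave mapping with $n=1$, $r=2$ and no affine selection. Protasov [4] treats the related problem of linear selections for subadditive mappings. The obstruction in [3] is a "strip", a concave family of segments. The two end points of such segments form a convex discretization, so a strip does not decide our question. We are not aware of earlier results for $N>1$.

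Three ideas are taken from Khovanskii and Novikov: smoothing by Minkowski averages [3], the strips [3], of which our mappings are a higher-dimensional relative, and passing back and forth between two sections [2, Section 2.3].

Section 2 describes convex discretizations by support functions. Section 3 contains the existence results. The counterexamples are constructed in Section 4, and the lower bound is derived in Section 5.

## 2 Preliminaries

We write $B$ for the closed Euclidean unit ball and $d_H$ for the Hausdorff distance. LICQ holds at $y\in Y(x)$ if the gradients $D_yu_l(x,y)$ of the active constraints are linearly independent. MFCQ holds if some vector has a positive product with all of them. We use two assumptions.

**A1.** $U\supset X$ is open and convex. For $x\in U$ the set $Y(x)$ is non-empty, compact and convex, and $Y$ is $d_H$-continuous on $U$.

**A2.** $Y$ is concave on $U$.

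For a mapping $S$ with non-empty compact values we put

$$h_S(x,p)=\max_{y\in S(x)}p^Ty .$$

Support functions are additive under Minkowski sums and reflect inclusions of compact convex sets. Hence

$$\operatorname{conv}S\ \text{ is concave}\iff h_S(\cdot,p)\ \text{ is convex for every }p\in\mathbb R^r.\tag{3}$$

**Remark 1** In [6] the sets $Y(x)$ are assumed to be uniformly bounded on $\mathbb R^n$. Together with (1) on $\mathbb R^n$, this would make $h_Y(\cdot,p)$ bounded and convex, hence constant. As in [6, Example 4], we therefore ask for boundedness only on compact sets.

Let $M(S,g)$ be the feasible set of GSIP with $S$ in place of $Y$. Two kinds of concave functions will serve as tests. With $w_0\in\mathbb R$ and $w'\in\mathbb R^r$ they are

$$g_p=w_0-p^Ty,\qquad g_B=w_0-\|y-w'\|^2 .$$

Minimizing $w_0$ over $M(Y,g_B)$ means choosing $x$ so that $Y(x)$ fits into a smallest ball.

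**Lemma 1** *For a mapping $S$ on $X$ with non-empty compact values the following are equivalent.*

(a) $\operatorname{conv}S$ *is concave on $X$.*

(b) $M(S,g)$ *is convex for every concave $g$.*

(c) $M(S,g_p)$ *is convex for every $p$.*

(d) $M(S,g_B)$ *is convex.*

**Proof.** Assume (a). Let $(x,w)$ be a convex combination of $(x_1,w_1),(x_2,w_2)\in M(S,g)$, and let $y\in S(x)$. Then $y$ is the same combination of points $\hat y_j\in\operatorname{conv}S(x_j)$. Concavity of $g$ gives first $g(x_j,w_j,\hat y_j)\ge0$ and then $g(x,w,y)\ge0$. This proves (b), which contains (c) and (d).

The set $M(S,g_p)$ is the epigraph of $h_S(\cdot,p)$, so (c) implies (a) by (3). Under (d), the function $\max_{y\in S(x)}\|y-w'\|^2$ is convex in $x$. Taking $w'=-Rp$ we find that

$$x\mapsto\max_{y\in S(x)}\Big(p^Ty+\frac{\|y\|^2}{2R}\Big)\tag{4}$$

is convex for all $R>0$. Letting $R\to\infty$ gives (a). □

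Thus $Y^*$ is a convex discretization exactly if the polytopes $\operatorname{conv}Y^*(x)$ again satisfy (1). The next lemma shows what a failure of this condition means for a local solver.

**Lemma 2** *Let $X$ be a compact interval and let the discretization $Y^*$ not be convex. Then for some $p\in\mathbb R^r$ and $\lambda\in\mathbb R$ the function $w_0+\lambda x$ has a local minimizer on $M(Y^*,g_p)$ which is not global.*

**Proof.** Choose $p$ such that the continuous function $h=h_{Y^*}(\cdot,p)$ is not convex. There are $x_1<x_2<x_3$ and an open interval of slopes $\lambda$ for which

$$h_\lambda(x)=h(x)-h(x_2)+\lambda(x-x_2)$$

is negative at $x_1$ and $x_3$. The minima of $h_\lambda$ over $X\cap\{x\le x_2\}$ and over $X\cap\{x\ge x_2\}$ are then attained away from $x_2$. So both are local minima on $X$. The first minimal value is strictly decreasing in $\lambda$ and the second is strictly increasing. For some $\lambda$ they differ, and the larger one is not global. □

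**Remark 2** The sufficiency of the Kuhn–Tucker condition is proved in [6, Theorem 5] for convex $u_l$. In our examples the $u_l$ are not convex, but sufficiency still holds under A1, A2 and LICQ, for smooth convex $f$ and $-g$. To see this, suppress $w$. As in Lemma 1, the function $v(x)=\min_{y\in Y(x)}g(x,y)$ is concave. Through each active point there is a local $C^1$-selection $y(x)$ which keeps the active $u_l$ equal to zero [6, Lemma 3]. The function $g(x,y(x))$ touches $v$ from above. Its gradient, which is the $x$-gradient of the lower level Lagrangian, is therefore a supergradient of $v$. Hence Kuhn–Tucker points are global minimizers.

## 3 Existence of convex discretizations

We first drop the requirement that the points lie in $Y(x)$.

**Theorem 1** *Let A1 and A2 hold. For every $\varepsilon>0$ there are $C^\infty$-functions $y_1,\dots,y_N$ such that $P(x)=\operatorname{conv}\{y_1(x),\dots,y_N(x)\}$ is concave on $X$ and $d_H(P(x),Y(x))\le\varepsilon$ for $x\in X$.*

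**Proof.** Choose $\delta>0$ such that $X+2\delta B\subset U$ and $d_H(Y(x),Y(z))\le\varepsilon/2$ for $x\in X$, $\|z-x\|\le\delta$. Let $\varphi\ge0$ be a $C^\infty$-function with integral $1$ and support in $\delta B$. The function

$$h_1(x,p)=\int\varphi(x-z)\,h_Y(z,p)\,dz$$

is smooth and convex in $x$ near $X$. On $X$ we have $|h_1-h_Y|\le\frac\varepsilon2\|p\|$.

Let $\eta>0$. Divide $X+2\delta B$ into measurable sets $E_1,\dots,E_J$ and choose polytopes $P_j$ with $d_H(P_j,Y(z))\le\eta$ for $z\in E_j$. Put

$$\psi_j(x)=\int_{E_j}\varphi(x-z)\,dz\ge 0,\qquad h_2(x,p)=\sum_{j=1}^J\psi_j(x)\max_{y\in P_j}p^Ty .$$

With $C_\varphi=\int\|D^2\varphi\|$, which does not depend on $\eta$, we have on $X$

$$|h_2-h_1|\le\eta\|p\|,\qquad \|D_x^2h_2-D_x^2h_1\|\le C_\varphi\eta\|p\| .$$

Now put $P_0=[-1,1]^r$, $\psi_0(x)=\frac12C_\varphi\eta\|x\|^2$ and

$$P(x)=\sum_{j=0}^J\psi_j(x)P_j .$$

The support function of $P(x)$ is $h_2+\psi_0\|p\|_1$. Since $\|p\|_1\ge\|p\|$, its Hessian in $x$ is positive semidefinite on $X$. So $P$ is concave, and $d_H(P(x),Y(x))\le\varepsilon$ if $\eta$ is small. Finally, $P(x)$ is the convex hull of the finitely many points $\sum_j\psi_j(x)v_j$, where $v_j$ is a vertex of $P_j$. □

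To move these polytopes into $Y(x)$ we need some room.

**Theorem 2** *Let $Y$ and a second mapping $Z$ satisfy A1 and A2, and let $Z(x)\subset\operatorname{int}Y(x)$ for $x\in X$. Then there are convex discretizations $Y^0\subset Y^1\subset\cdots$ of $Y$ on $X$, given by $C^\infty$-functions, with $d_H(Y^j(x),Y(x))\to0$ uniformly on $X$.*

**Proof.** By compactness, $Z(x)+\rho B\subset Y(x)$ on $X$ for some $\rho>0$. For $0<\lambda<1$ the mapping $Y_\lambda=(1-\lambda)Y+\lambda Z$ satisfies A1 and A2, and

$$Y_\lambda(x)+\lambda\rho B\subset Y(x),\qquad x\in X.$$

Apply Theorem 1 to $Y_\lambda$ with $\varepsilon=\lambda\rho$. We obtain a convex discretization of $Y$ whose hull tends to $Y$ uniformly as $\lambda\to0$.

Adding finitely many convex combinations of the $y_i$, with constant weights, does not change the hull and makes the discretization as dense in it as we wish. By (3), finite unions of convex discretizations are convex. So the sequence can be made increasing. □

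**Corollary 1** *Let A1 and A2 hold. The conclusion of Theorem 2 is valid in each of the following cases.*

(a) *MFCQ holds at some point of $Y(\bar x)$, and $X$ is a sufficiently small ball around $\bar x\in U$.*

(b) *$|L|=1$, and LICQ holds at all $y\in Y(x)$, $x\in U$.*

**Proof.** (a) MFCQ yields a point $\bar y$ with $u_l(\bar x,\bar y)>0$ for all $l$. Take $Z(x)=\{\bar y\}$.

(b) Write $u$ for the constraint function. After shrinking $U$ we have $\|D_yu\|\ge C_1>0$ on the boundary of $Y(x)$ and $\|D_y^2u\|\le C_2$ on $Y(x)+B$, uniformly for $x\in U$. Fix $\rho>0$ with $\rho\le1/2$ and $\rho C_2\le C_1$.

Let $y$ be a boundary point of $Y(x)$ with inner unit normal $\zeta$. Every $z$ in the ball $y+\rho\zeta+\rho B$ satisfies $\zeta^T(z-y)\ge\|z-y\|^2/(2\rho)$. Hence

$$u(x,z)\ge\Big(\frac{C_1}{2\rho}-\frac{C_2}2\Big)\|z-y\|^2\ge0,$$

and the ball lies in $Y(x)$.

Put $Z(x)=\{z\mid z+\rho B\subset Y(x)\}$. If $\|p\|=1$ and $y$ maximizes $p^Ty$ on $Y(x)$, then $\zeta=-p$, so $y-\rho p\in Z(x)$. It follows that $h_Z(x,p)=h_Y(x,p)-\rho\|p\|$. Thus $Z$ satisfies A1 and A2 and lies in the interior of $Y$. □

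In these cases the discretization method of [6] can be run so that, for concave $g$, all finite problems have convex feasible sets.

## 4 Index mappings without convex discretization

We identify $\mathbb R^6$ with $\mathbb C^2\times\mathbb R^2$. For $x\in\mathbb R$ and $\omega=(\mu,\nu,a,b)\in\mathbb C^2\times\mathbb R^2$ we define

$$\Phi(x)\omega=\big(e^{x}(\mu+\nu),\ e^{-x}(\mu-\nu),\ e^{x}(a+b),\ e^{-x}(a-b)\big),$$
$$\beta(x)=\tfrac i2e^{ix}\,\big(e^x,\,-e^{-x},\,0,\,0\big),\qquad y(x;\omega)=\Phi(x)\omega+\beta(x).\tag{5}$$

The map $\omega\mapsto y(x;\omega)$ is affine and invertible. We call $\omega$ the *coordinates at $x$* of the point $y(x;\omega)$. For a compact convex set $K$ we put

$$Y_K(x)=\Phi(x)K+\beta(x).$$

The same notation is used in $\mathbb R^4=\mathbb C^2$, with the last two components omitted.

**Lemma 3** *If $K$ contains the points $\kappa(x)=(e^{ix},0,0,0)$, $x\in\mathbb R$, then $Y_K$ satisfies A1 and A2 with $U=\mathbb R$.*

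**Proof.** A1 is clear. We have $\Phi''=\Phi$, and $(\pm1+i)^2=\pm2i$ gives $\beta''=-\Phi\kappa$. Therefore

$$y''(x;\omega)=\Phi(x)(\omega-\kappa(x)).$$

Fix $p$ and $x_0$, and let $\omega$ maximize $p^T\Phi(x_0)\omega$ on $K$. The function $p^Ty(\cdot\,;\omega)$ touches $h=h_{Y_K}(\cdot,p)$ from below at $x_0$. Its second derivative at $x_0$ is non-negative, because $\kappa(x_0)\in K$.

Consequently, for $\eta>0$, the function $h(x)+\eta x^2$ minus an affine function has no local maximum. So $h(x)+\eta x^2$ lies below its chords. Letting $\eta\to0$ shows that $h$ is convex. □

The key property of (5) is that a midpoint nearly determines the two end points when the coordinates $\nu$ and $b$ are small.

**Lemma 4** *Let $\sigma>0$, $c=\cosh\sigma$, $s=\sinh\sigma$, and suppose that*

$$y(x;\omega)=\tfrac12\,y(x+\sigma;\omega_+)+\tfrac12\,y(x-\sigma;\omega_-).$$

*Then*

$$\begin{aligned}c(\mu_++\mu_-)&=2\mu+s\sin\sigma\;e^{ix}-s(\nu_+-\nu_-),\\ s(\mu_+-\mu_-)&=i(1-c\cos\sigma)\,e^{ix}+2\nu-c(\nu_++\nu_-),\end{aligned}\tag{6}$$

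$$c(a_++a_-)=2a-s(b_+-b_-),\qquad s(a_+-a_-)=2b-c(b_++b_-).\tag{7}$$

**Proof.** Divide the third and fourth components by $e^x$ and $e^{-x}$. Adding and subtracting the results gives (7). The first two components give the same equations with $\mu$ in place of $a$ and $\nu+\frac i2e^{ix}$ in place of $b$. Here $x$ is replaced by $x\pm\sigma$ in the terms with index $\pm$. Since

$$\tfrac i2\big(e^{i(x+\sigma)}-e^{i(x-\sigma)}\big)=-e^{ix}\sin\sigma,\qquad \tfrac i2\big(e^{i(x+\sigma)}+e^{i(x-\sigma)}\big)=ie^{ix}\cos\sigma,$$

we obtain (6). □

For $\nu=\nu_\pm=0$, the equations (6) say that $\mu_\pm\approx\mu+\frac{\sigma^2}2(e^{ix}-\mu)$. Many short steps near a fixed $x$ thus drive $\mu$ to $e^{ix}$, whereas a walk of bounded length with short steps hardly changes $\mu$. The next lemma combines the two effects. The letter $C$ denotes absolute constants.

**Lemma 5** *Let $0<\ell\le1$, $I=[\bar x-\ell,\bar x+\ell]$ and $0\le\varepsilon\le(\ell/4)^5$. Let $Z(x)\subset\mathbb C^2$, $x\in I$, be non-empty compact sets with*

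$$Z(x)\subset\tfrac12Z(x+\sigma)+\tfrac12Z(x-\sigma)\quad\text{whenever }x\pm\sigma\in I.\tag{8}$$

*Suppose that the coordinates at $x$ of all points of $Z(x)$ satisfy $|\mu|\le1$ and $|\nu|\le\varepsilon$. Then for every $\theta\in[\bar x+\ell/4,\bar x+\ell/2]$ the set $Z(\bar x)$ contains a point with*

$$\operatorname{Re}(e^{-i\theta}\mu)\ge1-C\varepsilon^{1/3}.$$

**Proof.** We may assume $\varepsilon>0$, since the case $\varepsilon=0$ follows by letting $\varepsilon\to0$. Fix $\theta$, and let $G(x)\ge0$ be the minimum of $1-\operatorname{Re}(e^{-i\theta}\mu)$ over $Z(x)$.

Split a minimizing point according to (8). By (6), for $0<\sigma\le1$,

$$\mu_\pm=\frac\mu c+(A_1\pm iA_2)e^{ix}+O(\varepsilon/\sigma),$$

where

$$A_1=\frac{s\sin\sigma}{2c}=1-\frac1c+O(\sigma^4),\qquad A_2=\frac{1-c\cos\sigma}{2s}=O(\sigma^3).$$

It follows that

$$G(x\pm\sigma)\le\frac{G(x)}c+\Big(1-\frac1c\Big)-A_1\cos(x-\theta)+|A_2|\,|x-\theta|+C\frac\varepsilon\sigma .$$

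Using $A_1=O(\sigma^2)$ and $\sigma^3|x-\theta|\le\sigma^4+\sigma^2(x-\theta)^2$, we arrive at

$$G(x\pm\sigma)\le\frac{G(x)}{\cosh\sigma}+C\Big(\sigma^4+\sigma^2(x-\theta)^2+\frac\varepsilon\sigma\Big),\qquad x\pm\sigma\in I.\tag{9}$$

First take $\sigma=\varepsilon^{1/5}\le\ell/4$. Apply (9) from $\theta$ to $\theta+\sigma$, and then from $\theta+\sigma$ back to $\theta$. This gives

$$(1-\cosh^{-2}\sigma)\,G(\theta)\le C\sigma^4 .$$

Since $1-\cosh^{-2}\sigma=\tanh^2\sigma\ge\sigma^2/2$, we get $G(\theta)\le C\varepsilon^{2/5}$.

Next go from $\theta$ to $\bar x$ in equal steps of a length $\sigma\in[\frac12\varepsilon^{1/3},\varepsilon^{1/3}]$. This is possible because $\theta-\bar x\ge\varepsilon^{1/3}$. There are at most $1/\sigma$ steps, and by (9) each increases $G$ by at most $C(\sigma^2+\varepsilon/\sigma)$. Hence

$$G(\bar x)\le C\big(\varepsilon^{2/5}+\sigma+\varepsilon/\sigma^2\big)\le C\varepsilon^{1/3}.\qquad\square$$

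We can now show that the local result in Corollary 1(a) does not extend to index sets with equations.

**Example 1** Take $K=\{(\mu,\nu)\in\mathbb C^2\mid|\mu|\le1,\ \nu=0\}$. Then $Y_K(x)$ is a disc in $\mathbb R^4$. It is described by two real equations and one inequality, with linearly independent active gradients. By Lemma 3, A1 and A2 hold.

Let $Y^*$ be a convex discretization on some interval $[\bar x-\ell,\bar x+\ell]$, $\ell\le1$. Lemma 5 with $\varepsilon=0$ shows that $\operatorname{conv}Y^*(\bar x)$ contains an arc of the boundary circle of $Y_K(\bar x)$. A polytope inside the disc cannot do so. Hence $Y_K$ has no convex discretization on any interval of positive length.

For index sets with interior points, such an obstruction must be global, by Theorem 2. We obtain one by making the disc the edge of a narrow wedge. The wedge will force every concave part of the mapping to reach this edge.

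Let $\chi:\mathbb R\to\mathbb R$ be a convex, non-decreasing $C^\infty$-function which vanishes exactly on $(-\infty,1]$. With $\gamma=1/10$ we put

$$q_\pm(\omega)=\gamma a\pm b-a^2-|\nu|^2-\chi(|\mu|^2),\qquad K=\{\omega\mid q_+(\omega)\ge0,\ q_-(\omega)\ge0\}.\tag{10}$$

Then $Y=Y_K$ is described by the two $C^\infty$-functions

$$u_\pm(x,y)=q_\pm\big(\Phi(x)^{-1}(y-\beta(x))\big).$$

**Theorem 3** *The mapping $Y=Y_K$ defined by (5) and (10) has the following properties.*

(a) *A1 and A2 hold with $U=\mathbb R$. The functions $u_\pm$ are concave in $y$, and LICQ holds at all $y\in Y(x)$, $x\in\mathbb R$.*

(b) *Let $S(x)\subset Y(x)$, $x\in[-2,2]$, be non-empty compact sets such that $\operatorname{conv}S$ is concave on $[-2,2]$. Then $S(0)$ contains a circular arc.*

*In particular, $Y$ has no convex discretization on $X=[-2,2]$.*

**Proof.** (a) The functions $q_\pm$ are concave, so $K$ is convex. On $K$ we have

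$$|b|+a^2+|\nu|^2+\chi(|\mu|^2)\le\gamma a .$$

Hence $K$ is compact, and

$$a\ge0,\quad |b|\le\gamma a\ \text{ on }K,\qquad K\cap\{a=0\}=\{(\mu,0,0,0)\mid|\mu|\le1\}.\tag{11}$$

In particular, Lemma 3 applies.

It suffices to check LICQ in the coordinates $\omega$. Since $\partial q_\pm/\partial b=\pm1$, both gradients are non-zero, and they are dependent only if $D(q_++q_-)=0$. This means $a=\gamma/2$, $\nu=0$ and $|\mu|\le1$. At such a point $q_++q_-=\gamma^2/2>0$, so the two constraints are not both active.

(b) Put $Z=\operatorname{conv}S$. Then $Z(x)\subset Y(x)$, and (8) holds on $[-2,2]$. Split a point of $Z(x)$ according to (8). From (7) and (11) we get

$$(c-\gamma s)(a_++a_-)\le2a,\qquad s\,|a_+-a_-|\le2\gamma a+c\gamma(a_++a_-).\tag{12}$$

Note that $c-\gamma s>0$. For $\sigma=1$ we have $c=1.543\ldots$ and $s=1.175\ldots$, and therefore

$$a_\pm\le\Big(\frac1{c-\gamma s}+\frac\gamma s+\frac{c\gamma}{s(c-\gamma s)}\Big)\,a\le0.9\,a .$$

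Let $a_{\min}(x)\ge0$ be the least value of the coordinate $a$ on $Z(x)$. We have shown that $a_{\min}(x\pm1)\le0.9\,a_{\min}(x)$ for $|x|\le1$. For $x\in[-1,0]$ this gives

$$a_{\min}(x)\le0.9\,a_{\min}(x+1)\le0.81\,a_{\min}(x).$$

So $a_{\min}$ vanishes on $[-1,1]$.

Consequently, the compact sets $Z_0(x)=\{y\in Z(x)\mid a=0\}$ are non-empty for $|x|\le1$. They satisfy (8) on $[-1,1]$, because by (12), for any $\sigma$, $a=0$ implies $a_+=a_-=0$. By (11) they lie in $\mathbb C^2\times\{0\}$, and their points have $|\mu|\le1$, $\nu=0$.

Lemma 5 with $\bar x=0$, $\ell=1$ and $\varepsilon=0$ now shows that $Z(0)$ contains the arc

$$y(0;\kappa(\theta))=\big(e^{i\theta}+\tfrac i2,\ e^{i\theta}-\tfrac i2,\ 0,\ 0\big),\qquad \tfrac14\le\theta\le\tfrac12 .$$

By (11), the points $\kappa(\theta)$ are extreme points of a face of $K$. So the arc consists of extreme points of $Y(0)$. An extreme point of $Y(0)$ which lies in $\operatorname{conv}S(0)$ belongs to $S(0)$. □

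No regularity of $S$ is used in (b). Discontinuous or countable discretizations therefore do not help either. For the finite problems we obtain the following consequences.

**Corollary 2** *Let $Y$ be the mapping of Theorem 3 and $X=[-2,2]$.*

(a) *The set $M(Y,g_B)$ is convex, but $M(Y^*,g_B)$ is non-convex for every discretization $Y^*$.*

(b) *For every discretization $Y^*$ there are linear $f$ and $g$ such that GSIP is convex and GSIP($Y^*$) has a non-global local minimizer.*

(c) *Let $R_0=\max\{\|y\|\mid y\in Y(x),\ x\in X\}$. For every $N$ there is an $R>0$ such that the compact set*

$$M(Y^*,g_B)\cap\{\|w'\|\le R,\ w_0\le(R+R_0)^2\}$$

*is non-convex for every discretization with at most $N$ points.*

**Proof.** Parts (a) and (b) follow from Lemmas 1 and 2.

Suppose that (c) fails for some $N$. Then for each $R\in\mathbb N$ there is a discretization $S=\{y_1^R,\dots,y_N^R\}$ for which (4) is convex whenever $\|p\|\le1$. By Tychonoff's theorem, a subnet converges pointwise to functions $y_i(x)\in Y(x)$. The support functions of $\{y_1(x),\dots,y_N(x)\}$ are limits of the functions (4), so they are convex in $x$. This contradicts Theorem 3(b). □

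We add some comments on the scope of the example.

**Remark 3** The curves $y(\cdot\,;\omega)$, $\omega\in K$, pass through all points of all sets $Y(x)$ and have a common Lipschitz constant on $X$. They provide the dense discretizations and the equicontinuous selections required in [6, Theorems 2 and 3]. Only convexity is lost.

**Remark 4** The flat function $\chi$ can be avoided at the cost of a third inequality. Describe $K$ by

$$\gamma a\pm b-a^2-|\nu|^2\ge0,\qquad 1-|\mu|^2\ge0.$$

Then (11) and LICQ hold as before, and Theorem 3 remains true. The three constraints are quadratic in $y$ and real analytic in $x$.

**Remark 5** The obstruction is one-sided. Theorem 1, applied to $Y+\varepsilon B$, always gives concave polytopes with $Y(x)\subset P(x)\subset Y(x)+2\varepsilon B$. So convex finite *restrictions* of GSIP exist under A1 and A2 alone, for concave $g$. It is the *relaxations* (2) that may fail to exist.

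It also matters that (2) is not adapted to $g$ or $w$. If the lower level problem for one given $g$ has a continuous solution $y(x,w)$, then this single point reproduces the problem.

## 5 A lower bound for the number of points

For one inequality, convex discretizations exist by Corollary 1(b). Their size, however, is not bounded in terms of the dimensions, even if no accuracy is asked for. For $0<\varepsilon\le1$ consider the ellipsoids

$$K_\varepsilon=\{(\mu,\nu)\in\mathbb C^2\mid|\mu|^2+\varepsilon^{-2}|\nu|^2\le1\}.$$

The mapping $Y_{K_\varepsilon}$ is given by one inequality which is quadratic in $y\in\mathbb R^4$. It satisfies A1, A2 and LICQ.

**Theorem 4** *There is an absolute constant $c_0>0$ with the following property. For $0<\varepsilon\le1$, the mapping $Y_{K_\varepsilon}$ has convex discretizations on $[-1,1]$, and each of them has at least $c_0\varepsilon^{-1/6}$ points.*

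**Proof.** Existence follows from Lemma 3 and Corollary 1(b). For the bound we may assume $\varepsilon\le4^{-5}$, by decreasing $c_0$.

Let $Y^*$ be a convex discretization. Apply Lemma 5 to $Z=\operatorname{conv}Y^*$ with $\bar x=0$ and $\ell=1$. An affine function attains its maximum over $Z(0)$ at a point of $Y^*(0)$. So for each $\theta\in[\frac14,\frac12]$ some point of $Y^*(0)$ has

$$\operatorname{Re}(e^{-i\theta}\mu)\ge1-C\varepsilon^{1/3}.$$

Since $|\mu|\le1$, this gives $|\mu-e^{i\theta}|^2\le2C\varepsilon^{1/3}$. Hence $N$ discs of radius $\sqrt{2C}\,\varepsilon^{1/6}$ cover an arc of length $1/4$ of the unit circle. The bound follows. □

For small $\varepsilon$, these mappings have no affine selection on $[-1,1]$, and yet they have arbitrarily fine convex discretizations. So the question studied here is different from that of affine selections.

We do not know whether the exponent $1/6$ is optimal. We also leave open the smallest $r$ for which an example as in Theorem 3 exists. It is at least $2$, because for $r=1$ the end points of $Y(x)$ form a convex discretization.

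## References

[1] Kaplan A., Tichatschke R., *On the numerical treatment of a class of terminal problems*, Optimization 41, 1–36, (1997).

[2] Khovanskii A., Novikov D., *Convex-concave body in $\mathbb RP^3$ contains a line*, Geom. Funct. Anal. 13, (2003); arXiv:math/0203200.

[3] Khovanskii A., Novikov D., *On affine hypersurfaces with everywhere nondegenerate second quadratic form*, Moscow Math. J. 6, (2006); arXiv:math/0203202.

[4] Protasov V. Yu., *On linear selections of convex set-valued maps*, Funct. Anal. Appl. 45, 46–55, (2011).

[5] Schwientek J., Seidel T., Küfer K.-H., *A transformation-based discretization method for solving general semi-infinite optimization problems*, Math. Methods Oper. Res. 93, 83–114, (2021).

[6] Still G., *Generalized semi-infinite programming: Numerical aspects*, Optimization 49, 223–242, (2001).

[7] Still G., *Discretization in semi-infinite programming: the rate of convergence*, Math. Program. 91, 53–69, (2001).

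[8] Turan E. M., Jäschke J., Kannan R., *Bounding-focused discretization methods for the global optimization of nonconvex semi-infinite programs*, arXiv:2303.00219, (2023).
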